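\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rt}{rt}
\DeclareMathOperator{\loc}{loc}
\DeclareMathOperator{\avg}{avg}

\title{One Scale per Batch: The Sample Complexity of Making the Gradient Small with $k$ Fixed Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

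\begin{document}
\maketitle

\begin{abstract}
We ask how many samples are needed to make the gradient of the Moreau envelope of a convex Lipschitz population risk smaller than $\eps$, when the sample is divided into $k$ batches and the learner has first-order access to the empirical risk of each batch. We prove that the dimension-free sample complexity is $1/\eps^{2+1/k}$, up to one logarithmic factor and a factor polynomial in $k$. The upper bound is attained by $k$ proximal steps. The lower bound holds for all randomized algorithms, which may revisit the batches in any order, for every query budget and every positive oracle error. The excess risk behaves very differently, since one batch already attains its optimal sample complexity. For stationarity, full-batch methods need $\tilde\Theta(1/\eps^3)$ samples, and $\Theta(\log(1/\eps)/\log\log(1/\eps))$ batches are necessary and sufficient for $\tilde O(1/\eps^2)$ samples. The proof builds a convex loss with nested scales, in which solving each scale makes one more batch useless at all finer scales.
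\end{abstract}

\section{Introduction}\label{sec:intro}

Training algorithms use the same data many times, and a basic task of learning theory is to determine what this reuse costs. In stochastic convex optimization, as long as the goal is a small excess risk, it costs no samples. A learner who sees nothing but the empirical risk can add a quadratic regularizer and reach excess risk $\eps$ from the optimal $O(1/\eps^2)$ samples, in any dimension \citep{be02,ssss09}. Such a learner needs more iterations than stochastic gradient descent \citep{akl21,ackl21}, but no more data.

A second standard goal is to find a point at which the population risk is nearly stationary. Unlike the excess risk, the size of the gradient can be estimated locally, which makes it a natural stopping criterion. For nonsmooth losses it is measured through the Moreau envelope. Again $\tilde O(1/\eps^2)$ samples are enough \citep{az18,dd18,fsssw19}. However, the algorithms that achieve this are more elaborate. They rely on \emph{recursive regularization}: they solve logarithmically many regularized problems, each at a finer scale than the last, and they draw new data for each one.

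Is the new data needed? Could a better algorithm reach the same sample complexity from the empirical risk alone? If not, could it do so with a training set and a validation set, or with ten folds, by going back and forth between them? More generally, how does the sample complexity depend on the number of pieces into which the sample is divided? To our knowledge, no earlier result ruled out $\tilde O(1/\eps^2)$ samples even for one piece.

\paragraph{Our main result} We answer these questions for every fixed number $k$ of batches. The dimension-free sample complexity is
\[
\tilde\Theta\big(1/\eps^{2+1/k}\big).
\]
Thus one batch requires $1/\eps^3$ samples, two require $1/\eps^{2.5}$, and no constant number attains the optimal rate. The lower bound places no restriction on how the algorithm computes its queries, on their number, or on the order in which it visits the batches. It assumes that the oracle may err by some $\delta>0$. This $\delta$ can be arbitrarily small: it affects the dimension of the hard problem, but not the bound on the sample size.

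\paragraph{Fresh Batches vs Reused Batches} The upper bound is achieved by an algorithm that uses each batch for one proximal step and then discards it. So the content of the lower bound is that returning to old batches gives almost nothing. This is far from obvious. A point that overfits one batch is still a legitimate test point for the others, and the first batch remains informative at other points. An algorithm might hope to combine these observations so as to cancel the bias. We construct a convex loss on which every such attempt fails. Whichever point the algorithm picks at one scale, the loss presents a finer problem that is specific to this point, and at least one batch cannot reveal that problem, wherever the batch is queried.

\paragraph{Context and Insights} \citet{az18} introduced recursive regularization for smooth objectives, and \citet{dd18} extended it to the nonsmooth setting studied here. \citet{fsssw19} separated the sample complexity of the smooth problem from its oracle complexity. Their sample-efficient algorithm minimizes a regularized empirical risk on a new batch in each round, and their lower bound exceeds $1/\eps^2$ by a logarithmic factor. The same template, with logarithmically many disjoint batches, gives near-optimal rates for private saddle point problems \citep{bgm23}, and related schemes control the residual in monotone variational inequalities \citep{jlz26}. Our upper bound takes its geometric schedule from this line of work and applies it to the minibatch proximal method \citep[see][]{wws17}. A stronger notion of stationarity, which asks for a small subgradient at the output itself, is studied by \citet{ads26}.

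For a single batch, \citet{dd22} proved dimension-dependent uniform convergence of envelope gradients, and \citet{lei23} proved a dimension-free bound in terms of the square root of the algorithm's stability. The latter yields $O(1/\eps^3)$ samples. We show in Section~\ref{sec:comparison} that the square root cannot be improved.

The closest lower bound is that of \citet{ackl21}, whose full-batch model we extend to $k$ batches. Working with an exact oracle, they show that a small excess risk requires $\Omega(1/\eps^4)$ queries. That obstacle disappears once enough queries are allowed, whereas ours persists for every query budget. Our construction also uses three known ideas. An accurate mean estimate is correlated with the examples that produced it, which is the basis of tracing attacks \citep{dssuv15} and of memorization bounds in convex optimization \citep{adhlr24}. Gaussian projections followed by shifted grids give locality-sensitive hashing \citep{diim04}. Finally, a random embedding hides the directions that an oracle does not reveal \citep{ws16,ackl21}.

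\section{Problem Setup and Background}\label{sec:setup}

A problem consists of a loss $f:\R^d\times\mathcal Z\to\R$ and a distribution $D$ over $\mathcal Z$. Its population risk is $F_D(w)=\E_{z\sim D}[f(w;z)]$. We call the problem \emph{admissible} if every $f(\cdot;z)$ is convex and $1$-Lipschitz, and $F_D$ is finite and has a minimizer of Euclidean norm at most $1$.

\subsection{Near-Stationarity.}
For a convex function $F$ and $\lambda>0$, the Moreau envelope is
\[
F^\lambda(w)=\min_x\Big\{F(x)+\frac{\norm{x-w}^2}{2\lambda}\Big\},
\]
and $\prox_{\lambda F}(w)$ denotes the minimizer. It is standard that
\begin{equation}\label{eq:moreau}
\nabla F^\lambda(w)=\frac{w-\prox_{\lambda F}(w)}{\lambda}\in\partial F\big(\prox_{\lambda F}(w)\big).
\end{equation}
Moreover, $\prox_{\lambda F}$ is $1$-Lipschitz, $\nabla F^\lambda$ is $(1/\lambda)$-Lipschitz, and $\norm{\nabla F^\lambda(w)}\le\norm s$ for all $s\in\partial F(w)$. We call $w$ \emph{$(\eps,\lambda)$-stationary} if $\norm{\nabla F_D^\lambda(w)}\le\eps$. By \eqref{eq:moreau}, such a point is within $\lambda\eps$ of a point with a subgradient of norm at most $\eps$. Throughout, $\eps,\lambda\in(0,1]$. The introduction described the case $\lambda=1$.

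\subsection{Algorithms with $k$ Batches.}
An i.i.d.\ sample $S$ of size $n$ is split into at most $k$ disjoint batches $S_b$, whose sizes $n_b$ the algorithm fixes in advance. The empirical risk of batch $b$ is
\[
F_b(w)=\frac1{n_b}\sum_{z\in S_b}f(w;z).
\]
A query is a pair $(b,w)$. A \emph{$\delta$-accurate answer} to it is a pair $(F_b(w'),s)$ such that
\[
\norm{w'-w}\le\delta\qquad\text{and}\qquad\dist\big(s,\partial F_b(w')\big)\le\delta .
\]
A $\delta$-accurate oracle is a map from queries to such answers. It may depend on the problem and on the sample, but not on earlier queries.

A \emph{$k$-batch algorithm with parameters $(n,T,\delta)$} is a randomized procedure that makes at most $T$ adaptive queries and returns a point. Its query points and output have norm at most $1/\delta$, and it has no other access to $f$, $D$ or $S$. The model covers, for example, gradient methods that cycle over $k$ fixed minibatches, with any regularization, momentum, preconditioning, added noise or variance reduction.

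The algorithm \emph{succeeds} if its output is $(\eps,\lambda)$-stationary with probability at least $2/3$, for every admissible problem and every $\delta$-accurate oracle. We write $\mathsf n_k(\eps,\lambda)$ for the least $n$ such that, for some $T$ and $\delta>0$, a successful algorithm with parameters $(n,T,\delta)$ exists in every dimension.

\paragraph{Stability of Proximal Steps.} We use two classical facts.

\begin{lemma}[\citealp{be02,ssss09}]\label{lem:stability}
Let the losses be convex and $1$-Lipschitz.
\begin{enumerate}
\item[(a)] For fixed $w$, replacing one example of $S_b$ moves $\prox_{\eta F_b}(w)$ by at most $2\eta/n_b$.
\item[(b)] If a bounded function $x=x(S)\in\R^d$ moves by at most $\Delta$ whenever one example of $S_b$ is replaced, then $|\E[F_D(x)-F_b(x)]|\le\Delta$.
\end{enumerate}
\end{lemma}

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:lower}
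There is a universal constant $c>0$ with the following property. Let $k\ge1$, $\eps\le c/k^2$ and $A=(\lambda\eps)^{-1/k}$, and suppose that
\[
n\le\frac{c\,A}{k^{25}\,\eps^2\ln(eA)} .
\]
Then for every $T$ and every $\delta>0$ there is a dimension $d$ in which no $k$-batch algorithm with parameters $(n,T,\delta)$ succeeds. For fixed $k$, the dimension is polynomial in $1/\delta$, $1/(\lambda\eps)$ and $\log T$.
\end{theorem}

We have not tried to optimize the power of $k$. The matching algorithm uses $k$ batches of a common size $m$. For a ratio $R\ge1$, it sets
\begin{equation}\label{eq:alg}
w_0=0,\qquad w_j=\prox_{\eta_jF_j}(w_{j-1}),\qquad \eta_j=\lambda R^{k+1-j}\qquad(j=1,\dots,k).
\end{equation}

\begin{theorem}\label{thm:upper}
On every admissible problem, the iterates \eqref{eq:alg} satisfy
\[
\E\norm{\nabla F_D^\lambda(w_k)}^2\le\frac1{\lambda^2R^{2k}}+\frac{16kR}{m}.
\]
Consequently $\mathsf n_k(\eps,\lambda)=O\big(k^2\eps^{-2}(\lambda\eps)^{-1/k}\big)$, with $T$ and $1/\delta$ polynomial in $k$ and $1/(\lambda\eps)$.
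\end{theorem}

For each fixed $k$, the two theorems determine the dependence on both parameters:
\[
\mathsf n_k(\eps,\lambda)=\tilde\Theta\bigg(\frac1{\eps^2}\Big(\frac1{\lambda\eps}\Big)^{1/k}\bigg).
\]
The proof of Theorem~\ref{thm:lower} needs $\delta>0$. We do not know whether the same bound holds for an oracle with infinite precision.

\subsection{Batches Needed for the Optimal Rate}
Since both bounds depend polynomially on $k$, they remain informative when $k$ grows. They show that the number of batches used by recursive regularization is optimal up to a doubly logarithmic factor.

\begin{corollary}\label{cor:batches}
Let $L=\ln(1/\eps)$ and fix $C>0$. As $\eps\to0$, the bound $\mathsf n_k(\eps,1)\le L^C/\eps^2$ requires $k=\Omega(L/\ln L)$. Conversely, $k=\lceil L/\ln L\rceil$ gives $\mathsf n_k(\eps,1)=O(L^3/\eps^2)$.
\end{corollary}

\section{Comparison with stability-based bounds}\label{sec:comparison}

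Call an algorithm $\Delta$-stable if replacing one example moves its output $\hat w$ by at most $\Delta$, and let $F_S$ be the empirical risk of the whole sample. In our setting, the bound of \citet{lei23} gives
\begin{equation}\label{eq:lei}
\E\norm{\nabla F_D^1(\hat w)}\le\E\norm{\nabla F_S^1(\hat w)}+C\big(\Delta^\alpha+n^{-1/2}\big)
\end{equation}
with $\alpha=1/2$. For function values the dependence on $\Delta$ is linear, by Lemma~\ref{lem:stability}. If \eqref{eq:lei} held with $\alpha=1$, regularized empirical risk minimization would be optimal for stationarity as well.

\begin{claim}
There are no constants $C$ and $\alpha>1/2$ for which \eqref{eq:lei} holds for all $\Delta$-stable algorithms and all admissible problems.
\end{claim}
\begin{proof}
Suppose there are, and take $\hat w=\prox_{\eta F_S}(0)$ with $\eta=18/\eps$. This algorithm is $(2\eta/n)$-stable. Since $-\hat w/\eta\in\partial F_S(\hat w)$, inequality \eqref{eq:first} below gives $\E\norm{\nabla F_S^1(\hat w)}\le1/\eta+2/\sqrt n$. Hence $n=O(\eps^{-2}+\eps^{-1-1/\alpha})$ makes the right side of \eqref{eq:lei} at most $\eps/6$. By Markov's inequality, $\hat w$ is then $(\eps/2,1)$-stationary with probability at least $2/3$. A $1$-batch algorithm can compute $\hat w$ to within $\eps/2$, with $T$ and $\delta$ independent of the dimension (Appendix~\ref{app:upper}). As $1+1/\alpha<3$, this contradicts Theorem~\ref{thm:lower} for small $\eps$.
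\end{proof}

\section{Technical Overview}\label{sec:overview}

In this overview $k$ is a constant and logarithms are ignored. Both bounds are governed by $q=\eps^2n$, the squared ratio between the target gradient norm and the sampling noise. The algorithm must resolve all length scales from $1$ down to $\lambda\eps$, and each batch is good for a range of scales of ratio $q$. This gives the condition $q^k\approx1/(\lambda\eps)$.

For the upper bound, let $s_j$ be the subgradient of $F_j$ produced by step $j$. The points $w_j$ and $w_{j+1}$ are both $O(\eta_j/m)$-stable with respect to batch $j$. So batches $j$ and $j+1$ agree, in expectation and up to this error, on the decrease from $w_j$ to $w_{j+1}$. By convexity, $\E\norm{s_{j+1}}^2$ then exceeds $\E\norm{s_j}^2$ by at most $O(R/m)$, and we can afford $R\approx q$.

\paragraph{Tracing a batch.} At each scale of the hard problem, the algorithm has to estimate a hidden unit vector $e_0$. Example $z$ supplies $g_z=e_0+ae_z$, where the vectors $e_0,e_1,e_2,\dots$ are orthonormal and $a\approx1/\eps$. Batch $b$ supplies the average $\bar g_b=e_0+\xi_b$, and the noise $\xi_b$ has norm at least $\sigma\approx q^{-1/2}$. Any combination $y$ of these averages that correlates with $e_0$ also correlates with some $\xi_b$.

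The loss has to detect this correlation without testing $\ip y{e_z}$ directly, because the gradient of such a test would disclose $\xi_b$ and hence $e_0$. We use
\[
\Gamma(y;g)=\norm y-\ip yg,
\]
whose gradient involves only $y$ and $g$. Write $\rt(x)=\operatorname{sign}(x)\sqrt{|x|}$. The next lemma, proved in Appendix~\ref{app:trace}, says that some batch cannot reproduce the population value of $\Gamma$ anywhere near $y$.

\begin{lemma}\label{lem:trace}
Let $K=10^4k$, $0<\sigma\le1$ and $\theta=\sigma/K$. Let $I$ be a set of at most $k$ indices, and let $e_0$ and $(\xi_b)_{b\in I}$ be nonzero orthogonal vectors with $\norm{e_0}=1$ and $\sum_{b\in I}\norm{\xi_b}^{-2}\le\sigma^{-2}$. Put $\bar g_b=e_0+\xi_b$. Suppose that $y^\circ\in\spn\{\bar g_b:b\in I\}$, $\norm{y-y^\circ}\le\theta$ and $\ip y{e_0}\ge1/2$. Then there is $b\in I$ such that
\[
\big|\rt\Gamma(y';\bar g_b)-\rt\Gamma(y;e_0)\big|>\theta\qquad\text{whenever }\norm{y'-y^\circ}\le\theta .
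\]
\end{lemma}

\paragraph{A finer problem at every location.} We divide the possible values of $(\rt\Gamma,y)$ into cells of width about $\sigma$, and attach to each cell its own smaller copy of the problem, in new coordinates. A maximum of affine functions of $(\Gamma,y)$ selects the cell, which keeps the loss convex. The selection has a margin of about $\sigma^2\approx1/q$, so each copy can be $1/q$ times as large as its parent. By Lemma~\ref{lem:trace}, the traced batch never selects the cell that the population selects at $y$. It therefore contributes no gradient to that copy. After $k$ levels no batch is left, and the last copy cannot be solved.

Two further devices are needed. First, in high dimension $y$ may be close to many cells at once. We therefore form cells from a low-dimensional Gaussian sketch of $y$ and average over many sketches and grid shifts. The averaging keeps the loss Lipschitz and makes the unwanted part of its gradient smaller than $\delta$. Second, an algorithm could force a batch into a distant cell by making the variables of that cell very large. We add a branch to the maximum that takes over in this case and discloses nothing new.

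Together these give a linear subspace that contains no nearly stationary point of the population risk, and which the batch gradients leave only by amounts smaller than $\delta$. A random embedding confines every algorithm to this subspace.

\appendix
\section{Main Proofs}

\subsection{Proof of Lemma~\ref{lem:trace}}\label{app:trace}
Write $y^\circ=\sum_{b\in I}t_b\bar g_b$, $\sigma_b=\norm{\xi_b}\ge\sigma$, and $\rho^2=\sum_bt_b^2\sigma_b^2$. Thus $\rho$ is the norm of the component of $y^\circ$ orthogonal to $e_0$. By Cauchy--Schwarz,
\[
\tfrac13\le\ip{y^\circ}{e_0}=\sum_bt_b\le\rho/\sigma .
\]
So $I$ is nonempty and $\rho\ge\sigma/3\ge\sqrt k\,\theta$. Choose $b$ with $|t_b|\sigma_b\ge\rho/\sqrt k$.

Let $x$ lie in the ball of radius $\theta$ around $y^\circ$. Then $\norm x\ge\ip x{e_0}\ge1/4$, and the component $x^\perp$ orthogonal to $e_0$ has norm at most $2\rho$. Hence
\[
\Gamma(x;e_0)=\frac{\norm{x^\perp}^2}{\norm x+\ip x{e_0}}\le8\rho^2,
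\qquad
\norm{\nabla\Gamma(x;e_0)}^2=\frac{2\Gamma(x;e_0)}{\norm x}\le64\rho^2 .
\]
Both $y$ and $y'$ lie in this ball, so $|\Gamma(y';e_0)-\Gamma(y;e_0)|\le16\rho\theta$. On the other hand,
\[
|\ip{y'}{\xi_b}|\ge|t_b|\sigma_b^2-\theta\sigma_b\ge\sigma\Big(\frac\rho{\sqrt k}-\theta\Big)\ge\Big(\frac K{\sqrt k}-3\Big)\rho\theta .
\]
Since $\Gamma(y';\bar g_b)=\Gamma(y';e_0)-\ip{y'}{\xi_b}$, we obtain
\begin{equation}\label{eq:gap}
|\Gamma(y';\bar g_b)-\Gamma(y;e_0)|\ge\big(K/\sqrt k-19\big)\rho\theta>8\rho\theta .
\end{equation}
Suppose that the two signed roots differ by at most $\theta$. As $0\le\rt\Gamma(y;e_0)\le3\rho$, both lie in $[-4\rho,4\rho]$. On this interval the inverse map $x\mapsto x|x|$ is $8\rho$-Lipschitz, which contradicts \eqref{eq:gap}.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Extend \eqref{eq:alg} by one population step, with $F_{k+1}=F_D$ and $\eta_{k+1}=\lambda$. Put $s_j=(w_{j-1}-w_j)/\eta_j$. By \eqref{eq:moreau}, $s_j\in\partial F_j(w_j)$ and $s_{k+1}=\nabla F_D^\lambda(w_k)$.

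Let $w^\star$ be a minimizer of $F_D$ in the unit ball. Since $w_1=-\eta_1s_1$,
\[
F_1(w_1)-F_1(w^\star)\le\ip{s_1}{w_1-w^\star}\le-\eta_1\norm{s_1}^2+\norm{s_1}\le-\frac{\eta_1}2\norm{s_1}^2+\frac1{2\eta_1}.
\]
By Lemma~\ref{lem:stability}, the left side has expectation at least $-2\eta_1/m$. Therefore
\begin{equation}\label{eq:first}
\E\norm{s_1}^2\le\frac1{\eta_1^2}+\frac4m .
\end{equation}

Now fix $1\le j\le k$. Convexity gives
\[
\eta_{j+1}\norm{s_{j+1}}^2\le F_{j+1}(w_j)-F_{j+1}(w_{j+1}),
\qquad
F_j(w_j)-F_j(w_{j+1})\le\eta_{j+1}\ip{s_j}{s_{j+1}} .
\]
Replacing an example of $S_j$ moves $w_j$ by at most $2\eta_j/m$. The same bound holds for $w_{j+1}$, because proximal maps are $1$-Lipschitz. For $j<k$, replacing an example of $S_{j+1}$ leaves $w_j$ unchanged and moves $w_{j+1}$ by at most $2\eta_{j+1}/m$. So Lemma~\ref{lem:stability} yields
\begin{align*}
\E[F_{j+1}(w_j)-F_{j+1}(w_{j+1})]&\le\E[F_D(w_j)-F_D(w_{j+1})]+2\eta_{j+1}/m\\
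&\le\E[F_j(w_j)-F_j(w_{j+1})]+6\eta_j/m,
\end{align*}
where the first step is trivial for $j=k$. Thus $\E\norm{s_{j+1}}^2\le\E\ip{s_j}{s_{j+1}}+6R/m$, which implies $\E\norm{s_{j+1}}^2\le\E\norm{s_j}^2+12R/m$. Summing over $j$ and adding \eqref{eq:first} proves the first assertion.

Take $R=(8/(\lambda\eps))^{1/k}$ and $m=\lceil256kR/\eps^2\rceil$. The bound is then at most $\eps^2/12$, so $w_k$ is $(\eps/2,\lambda)$-stationary with probability at least $2/3$. It suffices to compute $w_k$ to within $\lambda\eps/2$, and hence each proximal step to within $\lambda\eps/(2k)$.

Consider a step with center $w$ and step size $\eta\le8/\eps$. The minimizer $x^\star$ of $\Phi(x)=F_j(x)+\norm{x-w}^2/(2\eta)$ lies in the ball of radius $\eta$ around $w$. For $x$ in this ball and $\delta\le1$, an oracle answer $s$ gives a vector $\tilde s=s+(x-w)/\eta$ with
\[
\norm{\tilde s}\le3,\qquad\Phi(x)-\Phi(x^\star)\le\ip{\tilde s}{x-x^\star}+2\delta(1+\eta).
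\]
Run $T'$ projected gradient steps from $w$ with these vectors and step size $\eta/(3\sqrt{T'})$. The usual telescoping argument bounds the average of $\ip{\tilde s}{x-x^\star}$ by $3\eta/\sqrt{T'}$. By strong convexity, the average iterate $\bar x$ satisfies
\[
\norm{\bar x-x^\star}^2\le2\eta\big(3\eta/\sqrt{T'}+2\delta(1+\eta)\big).
\]
All queries have norm at most $8k/\eps$. So polynomially large $T'$ and $1/\delta$ suffice.\qed

\subsection{Proof of Corollary~\ref{cor:batches}}
For the first assertion we may assume $k\le L$, so Theorem~\ref{thm:lower} applies when $\eps$ is small. It gives $e^{L/k}=A=O(L^{C+26})$, that is, $k=\Omega(L/\ln L)$. For the second, $k=\lceil L/\ln L\rceil$ gives $A\le L$, and we apply Theorem~\ref{thm:upper}.\qed

\section{Proof of Theorem~\ref{thm:lower}}

We describe the construction, state four lemmas about it, and deduce the theorem. The lemmas are proved afterwards. Decreasing $\delta$ only helps the algorithm, so assume $\delta\le\lambda\eps$.

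\paragraph{Parameters.} Set
\[
K=10^4k,\qquad a=\frac1{80K^2\eps},\qquad\sigma^2=\frac{K^{20}\ln(eA)}A .
\]
For a small enough universal constant $c$, the hypotheses give $a\ge1$ and $n\le a^2/\sigma^2$.

Suppose first that $\sigma>1$, so that $n\le10^{-16}/\eps^2$. Take $d=1$ and $f(w;z)=|w-z|$, with $z\in\{-1,1\}$ of mean $2\eps$ or $-2\eps$. Only the minimizer of $F_D$ has a subgradient of size at most $\eps$. So an $(\eps,\lambda)$-stationary point has the sign of the mean. The two distributions have Kullback--Leibler divergence at most $9\eps^2$, and Pinsker's inequality shows that no algorithm succeeds on both.

From now on $\sigma\le1$. Set
\[
\theta=\frac\sigma K,\qquad\mu=\frac\sigma{K^5},\qquad\tau=\frac{\mu^2}{K^4\ln(1/\mu)},\qquad\kappa=\frac\tau{K^5}.
\]
The number $\kappa$ is the ratio between consecutive scales, and $\kappa\le\mu\le\theta$. Since $1/\mu\le\sqrt A$, we have $\kappa=\sigma^2/(K^{19}\ln(1/\mu))\ge K/A$. Hence
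\begin{equation}\label{eq:kappa}
\kappa^k\ge320\lambda\eps .
\end{equation}
The integers $N$, $M$ and $d$ will be chosen later, in this order.

\paragraph{Cells.} For each shift $r\in\{0,\dots,K^3-1\}$, the \emph{cut points} are the numbers $j\mu$ with $j\equiv r\pmod{K^3}$ and $|j|\le\lceil K/\mu\rceil$. They divide $\R$ into two closed rays and closed intervals of length $K^3\mu$. A \emph{cell} is a product of $K+1$ of these pieces, and $\cC_r$ is the set of cells. A point of $\R^{K+1}$ is \emph{near} a cell if its $\ell_\infty$ distance from the cell is at most $\mu$.

\begin{lemma}\label{lem:cells}
For each $r$ there are affine functions $\ell_C:\R\times\R^K\to\R$, $C\in\cC_r$, with all partial derivatives in $[0,5/K^3]$, such that $\bar\ell_r=\max_C\ell_C$ satisfies $\bar\ell_r\ge0$ and $\bar\ell_r(0)\le1/2$. Moreover, if $\ell_C(\gamma,x)\ge\bar\ell_r(\gamma,x)-\tau$, then $(\rt\gamma,x)$ is near $C$.
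\end{lemma}

\paragraph{The tree of subproblems.} Let $\Omega=[M]\times\{0,\dots,K^3-1\}$, and write $\avg_\omega$ for the average over $\Omega$. Consider a tree whose root has height $k$. A node $v$ of height $h\ge1$ has one child $v(\omega,C)$ of height $h-1$ for each $\omega=(l,r)\in\Omega$ and $C\in\cC_r$. It also carries matrices $G_{v,1},\dots,G_{v,M}\in\R^{K\times(N+1)}$. The entries of all matrices at all nodes are independent $\mathcal N(0,1/K)$ variables. When $v$ is understood and $\omega=(l,r)$, we write $G_\omega=G_{v,l}$ and $\bar\ell_\omega=\bar\ell_r$. For $y,g\in\R^{N+1}$ put
\[
x_\omega(y;g)=\big(\Gamma(y;g),G_\omega y\big),\qquad\loc_\omega(y;g)=\big(\rt\Gamma(y;g),G_\omega y\big).
\]

Every node owns a \emph{block} of variables in $\R^{N+1}$. Let $H_v$ be the orthogonal sum of the blocks in the subtree of $v$. For an inner node, we write $u\in H_v$ as
\[
u=\Big(y,\ \frac\kappa{\sqrt{|\Omega|}}(u_\omega)_{\omega\in\Omega}\Big),\qquad u_\omega=(u_{\omega,C})_C,\qquad u_{\omega,C}\in H_{v(\omega,C)} .
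\]
Then $\norm u^2=\norm y^2+\kappa^2\avg_\omega\norm{u_\omega}^2$. Let
\[
\varphi(y;g)=\max\{0,\ 1-\ip yg,\ \norm y-1\}.
\]
At a leaf, set $\psi_v=\varphi$. At a node of height $h\ge1$, set $\psi_v(u;g)=\varphi(y;g)+\avg_\omega\chi_\omega$, where, with $x_\omega=x_\omega(y;g)$,
\begin{equation}\label{eq:chi}
\chi_\omega=\max\Big\{\max_C\big[\ell_C(x_\omega)+\kappa\,\psi_{v(\omega,C)}(u_{\omega,C};g)\big],\ \ \bar\ell_\omega(x_\omega)+\kappa Kh\big(\norm{u_\omega}-K\big)\Big\}.
\end{equation}
We call the bracketed term \emph{branch $C$} and the last term the \emph{cap}. A term is \emph{active} if it attains the maximum. We drop the subscript $v$ at the root. The following condition will hold with high probability:
\begin{equation}\label{eq:G1}
\avg_\omega\norm{G_\omega y}^2\le4\norm y^2\quad\text{for all }y,\text{ at every inner node.}\tag{G1}
\end{equation}

\begin{lemma}\label{lem:basic}
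Let $v$ have height $h$.
\begin{enumerate}
\item[(a)] The function $\psi_v(u;g)$ is nonnegative, convex in $u$ for each $g$, and convex in $g$ for each $u$. It depends on $g$ only through inner products with the blocks of $u$, and $\psi_v(0;g)\le2$. If the cap of $\chi_\omega$ is active, then $\norm{u_\omega}\ge K$.
\item[(b)] Assume \eqref{eq:G1} and $\norm g\ge1$. Then $\psi_v(\cdot;g)$ is $(Kh+2(h+1)\norm g)$-Lipschitz, and $\avg_\omega\chi_\omega$ is $(\norm g/12)$-Lipschitz in $y$.
\item[(c)] Assume \eqref{eq:G1}. If branch $C$ of $\chi_\omega$ is active and $\psi_{v(\omega,C)}(u_{\omega,C};g)=\psi_{v(\omega,C)}(u_{\omega,C};e_0)$, then $\loc_\omega(y;g)$ is near $C$.
\end{enumerate}
\end{lemma}

\paragraph{The problem.} Let $e_0,\dots,e_N$ be the standard basis of $\R^{N+1}$, let $D$ be uniform on $[N]$, and put $g_z=e_0+ae_z$. Let $Q:H\to\R^d$ be a uniformly random linear isometry, independent of everything else. Define
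\[
f(w;z)=20\eps\,\psi(4Q^\top w;g_z),\qquad F_\circ(w)=20\eps\,\psi(4Q^\top w;e_0).
\]

Under \eqref{eq:G1} this problem is admissible. Indeed, $\norm{g_z}\le2a$, so $\psi(\cdot;g_z)$ and $\psi(\cdot;e_0)$ are $K^2a$-Lipschitz. Thus $f(\cdot;z)$ and $F_\circ$ are $1$-Lipschitz. The function $\E_z\psi(\cdot;g_z)$ is coercive, because of $\varphi$ and the caps. At a minimizer $u$ we have $\norm y-1\le2$. Also, $\chi_\omega\le\bar\ell_\omega(x_\omega)+2\kappa$ when $u_\omega=0$, so minimality in $u_\omega$ forces $\norm{u_\omega}\le K+1$. Hence $\norm u\le4$, and $Qu/4$ is a minimizer of $F_D$ in the unit ball.

The function $F_\circ$ approximates $F_D$. Let $\Pi_z$ project onto the $e_z$-coordinates of all blocks. The functions $f(\cdot;z)$ and $F_\circ$ agree wherever $\Pi_zQ^\top w=0$. So, under \eqref{eq:G1}, they differ by at most $2\norm{\Pi_zQ^\top w}$. Averaging over $z$ gives
\begin{equation}\label{eq:ideal}
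|F_D(w)-F_\circ(w)|\le2\norm w/\sqrt N .
\end{equation}

\paragraph{The reachable subspace.} Suppose the $n$ examples are distinct. The average of $g_z$ over $S_b$ is $\bar g_b=e_0+\xi_b$, where $\xi_b=\frac a{n_b}\sum_{z\in S_b}e_z$. The vectors $\xi_b$ are orthogonal, and $\sum_b\norm{\xi_b}^{-2}=n/a^2\le\sigma^{-2}$.

We assign a set $I_v$ of batches to each node, from the top down, and write $E_v=\spn\{\bar g_b:b\in I_v\}$. The root receives all batches, and
\begin{equation}\label{eq:I}
I_{v(\omega,C)}=\big\{b\in I_v:\ \loc_\omega(y';\bar g_b)\text{ is near }C\text{ for some }y'\in E_v\big\}.
\end{equation}
Let $V_v\subseteq H_v$ consist of the points whose block at each node $v'$ lies in $E_{v'}$. Write $P_v$ for the projection onto $E_v$, and $P_v^\perp$ for the complementary projection. Our second condition is:
\begin{equation}\label{eq:G2}
\begin{gathered}
\text{at every inner node, all but at most a $1/K$ fraction of the $\omega\in\Omega$}\\
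\text{satisfy }\norm{G_\omega y}\ge\norm y/2\text{ for all }y\in E_v.
\end{gathered}\tag{G2}
\end{equation}

Let $\cR$ denote the sample together with all the matrices $G_{v,l}P_v$. The set $I_v$ depends only on the sample and on these matrices at strict ancestors of $v$. So $\cR$ determines $V$. Exposing the nodes from the top down also shows that, given $\cR$, the matrices $G_{v,l}P_v^\perp$ are independent, each distributed as a fresh Gaussian matrix times $P_v^\perp$.

\begin{lemma}\label{lem:invariant}
For $u\in V$ and a batch $b$, the value $\psi(u;\bar g_b)$ is determined by $(u,b,\cR)$. Moreover, there are vectors $s,\zeta$ with $s+\zeta\in\partial\psi(u;\bar g_b)$ such that:
\begin{enumerate}
\item[(a)] $s$ is determined by $(u,b,\cR)$, and $s\in V$ if \eqref{eq:G1} holds;
\item[(b)] given $\cR$, the vector $\zeta$ is centered Gaussian with $\E\norm\zeta^2\le kN/M$.
\end{enumerate}
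\end{lemma}

\begin{lemma}\label{lem:steep}
Assume \eqref{eq:G1} and \eqref{eq:G2}. For every $u\in H$ and $s\in\partial\psi(u;e_0)$,
\[
\norm s^2+\kappa^{-2k}\dist(u,V)^2\ge1/200 .
\]
\end{lemma}

\paragraph{The oracle.} On query $(b,w)$, let $w'=w-QP_{V^\perp}Q^\top w$ and $u=4Q^\top w'=4(QP_V)^\top w\in V$. For $z\in S_b$, each block of $u$ has the same inner product with $g_z$ as with $\bar g_b$. By convexity in $g$, the average of $\psi(\cdot;g_z)$ over $S_b$ is everywhere at least $\psi(\cdot;\bar g_b)$, and the two agree at $u$. Consequently, with $s,\zeta$ as in Lemma~\ref{lem:invariant},
\[
F_b(w')=20\eps\,\psi(u;\bar g_b),\qquad80\eps\,Q(s+\zeta)\in\partial F_b(w').
\]
Call $(F_b(w'),80\eps\,QP_Vs)$ the \emph{ideal answer}. It is $\delta$-accurate if \eqref{eq:G1} holds, $\norm{w-w'}\le\delta$ and $\norm\zeta\le\delta$. Our oracle returns the ideal answer whenever the examples are distinct and this answer is $\delta$-accurate. Otherwise it returns an exact answer.

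Consider the run in which the algorithm always receives ideal answers. Its queries and its output $\hat w$ are determined by $\cR$, $QP_V$ and the algorithm's coins. Given these, the matrices $G_{v,l}P_v^\perp$ keep the distribution described above, and $Q$ restricted to $V^\perp$ is a uniformly random isometry into $(QV)^\perp$. We choose $N,M,d$ so that each of the following four events fails with probability at most $0.01$.

\begin{enumerate}
\item \emph{The examples are distinct.} It suffices that $N\ge50n^2$. We also require $2(1+1/\delta)/\sqrt N\le\lambda\eps^2/2$.

\item \emph{Conditions \eqref{eq:G1} and \eqref{eq:G2} hold.} For a $p\times p'$ standard Gaussian matrix with $p\ge p'$, each of the singular value bounds $s_{\max}\le\sqrt p+\sqrt{p'}+t$ and $s_{\min}\ge\sqrt p-\sqrt{p'}-t$ fails with probability at most $e^{-t^2/2}$ \citep{ds01}. Stacking the $M$ matrices of a node shows that \eqref{eq:G1} fails there with probability at most $e^{-KM/8}$, once $KM\ge4(N+1)$. These matrices are independent of $E_v$, and $\dim E_v\le k$. So each of them violates the inequality in \eqref{eq:G2} with probability at most $e^{-K/32}\le1/(2K)$. By Hoeffding's inequality, \eqref{eq:G2} fails at the node with probability at most $e^{-M/(2K^2)}$. The number of nodes is polynomial in $M$, so a union bound applies for large $M$.

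\item \emph{Every query has $\norm\zeta\le\delta$.} The squared norm of a nonzero centered Gaussian vector is a weighted sum of $\chi^2$ variables, so Jensen's inequality gives $\E\exp(\norm\zeta^2/(4\E\norm\zeta^2))\le\sqrt2$. The failure probability is therefore at most $2T\exp(-\delta^2M/(4kN))$, which is small for large $M$.

\item \emph{Every query, and the output, has $\norm{w-w'}\le\delta$.} Let $d_0=\dim H$. A uniform unit vector $x\in\R^p$ satisfies $\Pr[|\ip xw|>t\norm w]\le2e^{-pt^2/2}$. Apply this with $t=\delta^2/\sqrt{d_0}$ to the images under $Q$ of an orthonormal basis of $V^\perp$. The failure probability is at most $2(T+1)d_0\exp(-(d-d_0)\delta^4/(2d_0))$, which is small for large $d$.
\end{enumerate}

For fixed $k$, all these choices are polynomial in $1/\delta$, $1/(\lambda\eps)$ and $\log T$. When the four events hold, the run with our oracle coincides with the ideal run.

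\paragraph{The output is not stationary.} Assume the four events. Let $\hat w'=\hat w-QP_{V^\perp}Q^\top\hat w$ and $x=\prox_{\lambda F_\circ}(\hat w')$. By \eqref{eq:moreau},
\[
\nabla F_\circ^\lambda(\hat w')=(\hat w'-x)/\lambda=80\eps\,Qs\quad\text{for some }s\in\partial\psi(4Q^\top x;e_0).
\]
Since $4Q^\top\hat w'\in V$, inequality \eqref{eq:kappa} gives $\dist(4Q^\top x,V)\le320\lambda\eps\norm s\le\kappa^k\norm s$. Lemma~\ref{lem:steep} then gives $\norm s\ge1/20$. Hence $\norm{\nabla F_\circ^\lambda(\hat w)}\ge4\eps-\delta/\lambda\ge3\eps$.

The points $x_1=\prox_{\lambda F_D}(\hat w)$ and $x_2=\prox_{\lambda F_\circ}(\hat w)$ have norm at most $1+1/\delta$. By \eqref{eq:ideal}, the functions $F_D$ and $F_\circ$ differ by at most $\lambda\eps^2/2$ at each of them. Adding the strong convexity inequalities of the two proximal problems gives $\norm{x_1-x_2}^2/\lambda\le\lambda\eps^2$. So the two envelope gradients at $\hat w$ differ by at most $\eps$, and $\norm{\nabla F_D^\lambda(\hat w)}\ge2\eps$.

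Thus, with probability at least $0.96$ over the matrices, $Q$, the sample and the coins, the problem is admissible and the output is not $(\eps,\lambda)$-stationary. By averaging, some fixed choice of the matrices and $Q$ gives an admissible problem on which the algorithm fails with probability at least $0.96$.\qed

\subsection{Proof of Lemma~\ref{lem:cells}}
We treat each coordinate separately. For the first coordinate put $\pi(t)=t|t|$ and $\alpha_j=\tau/(\mu^2\max\{|j|,1\})$. For the other coordinates put $\pi(t)=t$ and $\alpha_j=\tau/\mu$. In both cases,
\begin{equation}\label{eq:margin}
\alpha_j\,|\pi((j\pm1)\mu)-\pi(j\mu)|\ge\tau .
\end{equation}
For a piece $B$ of the line, let $\ell_B(t)=\sum\alpha_j(t-\pi(j\mu))$, summed over the cut points $j\mu\le\inf B$. Then $\max_B\ell_B(t)=\sum\alpha_j(t-\pi(j\mu))_+\ge0$, summed over all cut points. Moreover,
\[
\max_{B'}\ell_{B'}(t)-\ell_B(t)=\sum_{j\mu\le\inf B}\alpha_j(\pi(j\mu)-t)_++\sum_{j\mu\ge\sup B}\alpha_j(t-\pi(j\mu))_+ .
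\]
If $\pi^{-1}(t)$ is farther than $\mu$ from $B$, then by \eqref{eq:margin} the term of the nearer endpoint exceeds $\tau$. Define $\ell_C$ as the sum of these functions over the $K+1$ factors of $C$. The maximum over cells splits across coordinates, which proves the last assertion and $\bar\ell_r\ge0$.

Let $J=\lceil K/\mu\rceil\le2K/\mu$. In the first coordinate, the slopes are at most $(\tau/\mu^2)(3+2\ln J)\le5/K^4$. In the others, they are at most $(2J+1)\tau/\mu\le5/K^3$. All cut points lie in $[-2K,2K]$, so $\bar\ell_r(0)\le20/K^2+10/K\le1/2$.\qed

\subsection{Proof of Lemma~\ref{lem:basic}}
(a) The function $\Gamma$ is convex in $y$ and affine in $g$, and each $\ell_C$ is affine and nondecreasing in its first argument. Convexity and the form of the dependence on $g$ follow by induction on the height. Inductively the children are nonnegative, so $\chi_\omega\ge\bar\ell_\omega(x_\omega)\ge0$. This gives $\psi_v\ge0$, and it shows that an active cap requires $\norm{u_\omega}\ge K$. Finally, $\psi_v(0;g)\le1+1/2+2\kappa\le2$.

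(b) The function $\varphi(\cdot;g)$ is $\norm g$-Lipschitz, which settles $h=0$. Changing $y$ by a vector $x$ changes $\chi_\omega$ by at most
\[
\frac5{K^3}\big(2\norm g\norm x+\sqrt K\norm{G_\omega x}\big).
\]
By \eqref{eq:G1}, the average of this quantity is at most $\norm g\norm x/12$. By induction, $\chi_\omega/\kappa$ is $(Kh+2h\norm g)$-Lipschitz in $u_\omega$. For a displacement $u'$ we have $\kappa\avg_\omega\norm{u'_\omega}\le\norm{u'}$. Adding the three contributions proves the bound.

(c) Let $t$ be the common value of the child function. Branch $C$ is at least the cap, so $t\ge Kh(\norm{u_{\omega,C}}-K)$. By (a) and (b), applied to the child with the vector $e_0$,
\[
t\le2+\big(K(h-1)+2h\big)\norm{u_{\omega,C}}\le2+(Kh-1)\norm{u_{\omega,C}} .
\]
Together these give $\norm{u_{\omega,C}}\le2+K^2h\le K^3$, and then $t\le K^5$. Hence $\ell_C(x_\omega)=\chi_\omega-\kappa t\ge\bar\ell_\omega(x_\omega)-\tau$, and Lemma~\ref{lem:cells} applies.\qed

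\subsection{Proof of Lemma~\ref{lem:invariant}}
We construct $s$ and $\zeta$ for every node $v$, every $u\in V_v$ and every batch $b$, by induction on the height $h$. We show that $\E\norm\zeta^2\le hN/M$ given $\cR$, and that $s\in V_v$ whenever \eqref{eq:G1} holds and $b\in I_v$.

Since $y\in E_v$, we have $G_\omega y=G_\omega P_vy$, and the same holds throughout the subtree. So every term in \eqref{eq:chi} is determined by $(u,b,\cR)$. Let $\hat y=y/\norm y$, with $\hat y=0$ if $y=0$. By a fixed rule, choose $\varphi'\in\{0,-\bar g_b,\hat y\}$ that is a subgradient of $\varphi(\cdot;\bar g_b)$ at $y$. At a leaf, take $s=\varphi'$ and $\zeta=0$.

At an inner node, choose an active term of each $\chi_\omega$ by a fixed rule. If it is the cap, also choose a cell $C$ that attains $\bar\ell_\omega(x_\omega)$. In either case let $(\beta_\omega,p_\omega)\in\R\times\R^K$ be the gradient of the chosen $\ell_C$, and note that $\norm{p_\omega}\le1$. A subgradient of $\psi_v(\cdot;\bar g_b)$ at $u$ is
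\[
\Big(\varphi'+\avg_\omega\big[\beta_\omega(\hat y-\bar g_b)+G_\omega^\top p_\omega\big],\ \ |\Omega|^{-1/2}(s_\omega+\zeta_\omega)_\omega\Big).
\]
Here $s_\omega=Kh\,u_\omega/\norm{u_\omega}$ and $\zeta_\omega=0$ if the cap was chosen. If branch $C$ was chosen, $s_\omega$ and $\zeta_\omega$ are the vectors of the child $v(\omega,C)$, placed in slot $C$. Define
\[
\zeta=\Big(P_v^\perp\avg_\omega G_\omega^\top p_\omega,\ \ |\Omega|^{-1/2}(\zeta_\omega)_\omega\Big),
\]
and let $s$ be the rest of the subgradient. Then $s$ is determined by $(u,b,\cR)$. Given $\cR$, the vector $\zeta$ is a linear function of centered Gaussian matrices. Its first block is an average of $M$ independent centered vectors, each with second moment at most $(N+1)/K\le N$. Therefore $\E\norm\zeta^2\le N/M+(h-1)N/M$.

Now assume \eqref{eq:G1} and $b\in I_v$. The first block of $s$ lies in $E_v$, and the components that come from caps are multiples of $u_\omega$. It remains to show that $b\in I_{v(\omega,C)}$ whenever branch $C$ is chosen, since the induction hypothesis then applies to that child.

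Suppose that $b\notin I_{v(\omega,C)}$. Then every block of $u_{\omega,C}$ is a combination of vectors $\bar g_{b'}$ with $b'\ne b$, and so is orthogonal to $\xi_b$. The child function therefore takes the same value for $\bar g_b$ and for $e_0$. By Lemma~\ref{lem:basic}(c), $\loc_\omega(y;\bar g_b)$ is near $C$. Since $y\in E_v$, definition \eqref{eq:I} gives $b\in I_{v(\omega,C)}$, a contradiction.\qed

\subsection{Proof of Lemma~\ref{lem:steep}}
Let $\gamma_h=1/144-9h/K$, so that $\gamma_k\ge1/200$. We prove by induction that if $v$ has height $h$ and $|I_v|\le h$, then
\begin{equation}\label{eq:induction}
\norm s^2+\kappa^{-2h}\dist(u,V_v)^2\ge\gamma_h\qquad\text{for all }u\in H_v,\ s\in\partial\psi_v(u;e_0).
\end{equation}

Since $\varphi(e_0;e_0)=0$, every subgradient $\varphi'$ of $\varphi(\cdot;e_0)$ at $y$ satisfies $\norm{\varphi'}(\norm y+1)\ge\varphi(y;e_0)$. Hence
\begin{equation}\label{eq:force}
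\norm{\varphi'}\ge1/6\qquad\text{if }\norm y\ge2\text{ or }\ip y{e_0}\le1/2 .
\end{equation}
For $h=0$ we have $V_v=\{0\}$. Either $\norm y\ge1/2$ or \eqref{eq:force} applies, and \eqref{eq:induction} follows.

Let $h\ge1$. By the sum rule, $s=(s_y,|\Omega|^{-1/2}(s_\omega)_\omega)$, where $s_\omega$ is a subgradient of $\chi_\omega/\kappa$ with respect to $u_\omega$. Thus $\norm s^2=\norm{s_y}^2+\avg_\omega\norm{s_\omega}^2$. By Lemma~\ref{lem:basic}(b), $s_y$ is within $1/12$ of a subgradient of $\varphi(\cdot;e_0)$. So \eqref{eq:induction} holds whenever \eqref{eq:force} applies. It also holds if $\dist(y,E_v)>\kappa$. Writing $y^\circ=P_vy$, we may therefore assume that
\[
\norm y\le2,\qquad\ip y{e_0}\ge1/2,\qquad\norm{y-y^\circ}\le\kappa .
\]
Let $b\in I_v$ be the batch given by Lemma~\ref{lem:trace}.

\paragraph{Most sketches are good.} Call $\omega$ \emph{good} if:
\begin{enumerate}
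\item[(i)] $\norm{G_\omega x}\ge\norm x/2$ for all $x\in E_v$;
\item[(ii)] $\norm{G_\omega y}\le4\sqrt K$;
\item[(iii)] $\norm{G_\omega(y-y^\circ)}\le2\sqrt K\kappa$;
\item[(iv)] every coordinate of $\loc_\omega(y;e_0)$ is farther than $\mu$ from every cut point.
\end{enumerate}
Each condition fails for at most a $1/K$ fraction of $\Omega$. For (i) this is \eqref{eq:G2}. For (ii) and (iii) it follows from \eqref{eq:G1} and Markov's inequality. For (iv), once the matrix is fixed, each of the $K+1$ coordinates excludes at most three of the $K^3$ shifts.

Fix a good $\omega$. By (iv), $\loc_\omega(y;e_0)$ is near exactly one cell $C^\star$, and it lies in that cell. By (ii) and $\Gamma(y;e_0)\le4$, this cell is bounded, so its side length is $K^3\mu$. Put $v^\star=v(\omega,C^\star)$.

\paragraph{The child $v^\star$ loses batch $b$.} Suppose that $b\in I_{v^\star}$. By \eqref{eq:I}, some $y'\in E_v$ satisfies
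\[
\norm{\loc_\omega(y';\bar g_b)-\loc_\omega(y;e_0)}_\infty\le2K^3\mu\le\theta .
\]
By (i) and (iii),
\[
\norm{y'-y^\circ}\le2\big(\norm{G_\omega(y'-y)}+\norm{G_\omega(y-y^\circ)}\big)\le2\big(2K^{3.5}\mu+2\sqrt K\kappa\big)\le8K^{3.5}\mu\le\theta .
\]
The bound on the first coordinate of the locations now contradicts Lemma~\ref{lem:trace}. Hence $|I_{v^\star}|\le h-1$, and \eqref{eq:induction} holds at $v^\star$.

\paragraph{The cap cannot cancel the child's gradient.} By Lemma~\ref{lem:basic}(c), only branch $C^\star$ and the cap can be active. So there are $\nu\in[0,1]$ and $s'\in\partial\psi_{v^\star}(u_{\omega,C^\star};e_0)$, placed in slot $C^\star$, such that
\[
s_\omega=(1-\nu)s'+\nu Kh\,\hat u_\omega,\qquad\hat u_\omega=u_\omega/\norm{u_\omega}.
\]
The second term is present only if the cap is active, and then $\norm{u_\omega}\ge K$. We claim that
\begin{equation}\label{eq:cap}
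\norm{s_\omega}^2\ge\min\{1,\norm{s'}^2\}-5/K .
\end{equation}
This is clear if $\nu=0$ or $\norm{s_\omega}>1$. Otherwise, convexity and Lemma~\ref{lem:basic}(a) give
\[
\ip{s'}{\hat u_\omega}\ge\frac{\psi_{v^\star}(u_{\omega,C^\star};e_0)-\psi_{v^\star}(0;e_0)}{\norm{u_\omega}}\ge-\frac2K .
\]
Put $t=\nu Kh$. Then $1\ge\ip{s_\omega}{\hat u_\omega}\ge t-2/K$, so $\nu\le2/K$. Expanding the square,
\[
\norm{s_\omega}^2\ge(1-\nu)^2\norm{s'}^2-\frac{4t}K+t^2\ge\Big(1-\frac4K\Big)\norm{s'}^2-\frac4{K^2},
\]
which implies \eqref{eq:cap}.

Combining \eqref{eq:cap} with the induction hypothesis, every good $\omega$ satisfies
\[
\norm{s_\omega}^2+\kappa^{-2(h-1)}\sum_C\dist\big(u_{\omega,C},V_{v(\omega,C)}\big)^2\ge\gamma_{h-1}-\frac5K .
\]
The average of the left side over all of $\Omega$ is at most the left side of \eqref{eq:induction}. At least a $1-4/K$ fraction of $\Omega$ is good, so this average is at least $(1-4/K)(\gamma_{h-1}-5/K)\ge\gamma_h$. This completes the induction. The root has height $k$ and at most $k$ batches, so the lemma follows.\qed

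\end{document}
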